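\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{enumitem,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newcommand{\op}[1]{\mathsf{#1}}

\title{\LARGE \bf Distributed Learning Dynamics Reaching the Core of
Bipartite $B$-Matchings in Expected Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bipartite $B$-matching problem, each node may join several matches, up to its $B$-value, and the weight of every match is divided between its two nodes. Hamed and Shamma gave distributed proposal dynamics that reach the core of this problem with probability one. We give distributed dynamics that reach an exact core solution, from every feasible state, in an expected number of stages that is polynomial in the number of nodes and in the bit length of the weights and initial aspirations. As in their work, the state consists only of the matches and the aspirations, and one random pair meets in each stage. The absorbing states are also the same. In return, the nodes must know bounds on their number and on the bit length, use a grid polynomially finer than that of the weights, and renegotiate with their current partners. The degree of the polynomial is large. We also show that a change of rule is needed. With two classes of equal size, equal weights, and unit $B$-values, the earlier dynamics take exponential expected time from the empty matching, on every grid.
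\end{abstract}

\section{INTRODUCTION}

Many multi-agent systems have two classes of agents that create value in pairs, such as robots and tasks, or firms and consultants. When an agent can take part in a limited number of pairs, the system is a bipartite $B$-matching problem, also known as a multiple partners game \cite{Sot}. An outcome specifies the matches and the division of their values. It belongs to the core if no coalition can earn more on its own.

Hamed and Shamma \cite{HS} showed that the core can be learned without coordination. In their $B$-Matching Proposals dynamics, an agent stores only its matches and one aspiration for each match that it can join. In each stage, a random agent proposes to a random agent of the other class. Their main theorem states that these dynamics reach a refinement of the core, the copies-core, with probability one. It gives no polynomial bound on the time.

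We obtain such a bound for a new rule, the Scaled Proposals dynamics, which use the same state variables and the same random meetings. Suppose that there are at most $n$ agents, and that the weights and initial aspirations are multiples of $\Delta$ bounded by $A\geq\Delta$. On a suitable grid, the dynamics reach an exact copies-core solution from any feasible state in expected time polynomial in $n$ and $\log(A/\Delta)$ (Theorem~\ref{thm:main}). They use no clock, public signal, or initialization, and both classes follow the same rule. In contrast, the dynamics of \cite{HS} need $\Omega(2^{N/7})$ expected stages, from the empty matching, on the one-to-one problem with $N$ agents per class and equal weights (Theorem~\ref{thm:lower}).

Our rule asks more of the agents than that of \cite{HS} in three ways. They know $n$ and a bound on the bit length. Their aspirations lie on a grid that is finer than $\Delta$ by a polynomial factor. Finally, the two agents that meet may query their current partners and renegotiate with them. The polynomial has a high degree, so the result concerns complexity and not practical speed.

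Convergence with probability one in related matching markets is shown in \cite{BLMA,NP,CFY}. The closest results on rates concern one-to-one markets. The dynamics in \cite{Pra} converge in polynomial time with the help of a market-wide random variable that determines which side has stickier prices. The authors in \cite{LP} show that dynamics based only on current payoffs can take exponential time, and that dynamics with reservation values take polynomial time in homogeneous markets. The double auction in \cite{AKLV} trades identical goods, starts without blocking pairs, and reaches an $\epsilon$-stable state in time polynomial in $n$ and $1/\epsilon$. The bargaining dynamics in \cite{Bay} allow capacities, but keep a message on every edge, and their rates concern approximate solutions. The negotiations in \cite{FGLT} keep an offer for every possible trade in a general trading network and approach equilibrium prices up to an error proportional to the step size. To our knowledge, no bound polynomial in the input length was known for uncoordinated dynamics whose state is only the matches and the aspirations, even in the one-to-one case.

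Our construction builds on auction and cost scaling algorithms \cite{Ber,GT}, which run in polynomial time by reducing a common bid increment in coordinated phases. We replace the phases with increments that grow during long bidding wars, an idea suggested as a heuristic in \cite{Ber2}. An agent reads its increment from the trailing binary zeros of its aspiration, so no new variable is needed. The path argument in Proposition~\ref{prop:chain} adapts that of \cite{GT}, and Proposition~\ref{prop:near} is a form of the usual integrality argument for auctions. The last errors are removed by a relaxation step as in \cite{Agm} and a random walk as in the 2-SAT algorithm of \cite{Pap}. The lower bound uses a drift argument, as \cite{Ack} does for markets without transfers.

Section II fixes the notation. Section III defines a centrally scheduled algorithm, Priority Transfers, and bounds its running time. Section IV removes the scheduler to obtain the Scaled Proposals dynamics, and Section V proves their convergence bound. Section VI compares them with the dynamics of \cite{HS} on a task assignment problem, and Section VII concludes.

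\section{PRELIMINARIES}

\subsection{Definitions}

We use the setup of \cite{HS}. There are two nonempty classes of nodes, $U$ and $V$. Each pair $(u,v)\in U\times V$ has a rational weight $W(u,v)=W(v,u)\geq0$, and each node $g$ has $B(g)\geq1$ copies. We write
\begin{align*}
&G=U\cup V && \text{the set of nodes,}\\
&n\geq |G| && \text{a bound on the number of nodes,}\\
&m=|U||V|\leq n^2/4 && \text{the number of pairs,}\\
&a_{g,k} && \text{the aspiration of copy $k$ of $g$,}\\
&y_g=\min\nolimits_k a_{g,k} && \text{the \textbf{level} of $g$.}
\end{align*}

\begin{definition}
A \textbf{feasible state} consists of nonnegative aspirations and a matching between copies of $U$ nodes and copies of $V$ nodes, such that any two nodes share at most one match, and $a_{u,i}+a_{v,j}=W(u,v)$ whenever copy $i$ of $u$ is matched to copy $j$ of $v$. Nodes that share a match are \textbf{partners}, and $M$ is the set of pairs of partners. An unmatched copy is \textbf{free}, and a node without free copies is \textbf{full}.
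\end{definition}

\begin{definition}
The \textbf{surplus} of a pair $(u,v)\notin M$ is
\[S(u,v)=S(v,u)=W(u,v)-y_u-y_v.\]
The surplus of a pair of partners is defined to be $0$. Partners always satisfy $y_u+y_v\leq W(u,v)$, and their match is \textbf{tight} if equality holds. The two copies in a tight match have aspirations $y_u$ and $y_v$.
\end{definition}

\begin{definition}
A \textbf{copies-core solution} is a feasible state in which no surplus is positive and every free copy has aspiration $0$.
\end{definition}

This restates Definition 6 of \cite{HS}. By Proposition 1 there, paying each node the sum of its aspirations in such a state gives a core allocation. That is, every coalition receives at least the maximum weight of a $B$-matching among its members, and $G$ receives exactly that weight. The next assumption is also from \cite{HS} and can be met by deleting unusable copies.

\begin{assumption}\label{as:B}
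$B(u)\leq|V|$ for $u\in U$ and $B(v)\leq|U|$ for $v\in V$. Hence each class has at most $m$ copies.
\end{assumption}

The algorithms depend on $n$ and an integer $L\geq20$ through the following constants:
\begin{align*}
R&=n^6L, & K&=30R, & T&=10^5n^{22}L^6,\\
\rho&=\frac{1}{3000\,n^3R^2L}, & \eta&=\frac{1}{4n^2T}.
\end{align*}

\begin{assumption}\label{as:grid}
The nodes know $n$, $L$, and a grid width $\epsilon$. The weights are multiples of some $\Delta$ such that $\Delta/\epsilon$ is an integer larger than $nK$. The weights and the initial aspirations are multiples of $\epsilon$ and are smaller than $2^L\epsilon$.
\end{assumption}

Every rational instance admits such a grid. If the weights and initial aspirations are multiples of $\Delta$ bounded by $A\geq\Delta$, take
\begin{equation}\label{eq:L}
L=2\left\lceil\log_2\frac{32n^7A}{\Delta}\right\rceil,\qquad \epsilon=\frac{\Delta}{31n^7L}.
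\end{equation}
Then $L\geq20$, and $A/\epsilon<2^{L/2}L\leq2^L$. In Sections III to V we choose units so that $\epsilon=1$.

\begin{definition}
A node $g$ is \textbf{searching} if it has a free copy and $y_g>0$. Its \textbf{step} is then the largest power of two that divides $y_g/\epsilon$. It is \textbf{waiting} if its step is $1$ and \textbf{bidding} otherwise. A state is \textbf{settled} if no node is searching.
\end{definition}

For a power of two $s$, let $[x]_s$ be the largest odd multiple of $s$ in $[0,x]$, or $0$ if there is none. Thus $x-2s<[x]_s\leq x$.

The \textbf{meeting distribution} is that of \cite{HS}: a proposer $p$ is uniform in $G$, and a receiver $r$ is uniform in the other class. Every ordered pair from opposite classes has probability at least $1/n^2$.

\section{PRIORITY TRANSFERS ALGORITHM}

This section defines the local moves and analyzes them under a central scheduler. The moves are composed of five operations, in which ties are broken by the index of the copy.

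\begin{itemize}
\item $\op{Trim}(g)$ sets the aspirations of all free copies of $g$ to $y_g$.
\item $\op{Lower}(g,x)$, for $x\leq y_g$, sets them to $x$.
\item $\op{Consult}(g,f)$ lets $g$ use an offer from a non-partner $f$ against its partners. It does nothing unless $g$ is full. In that case, let
\[x=\min\{W(g,h)-y_h: h=f\text{ or $h$ is a partner of }g\}.\]
Every copy of $g$ with aspiration below $x$ is raised to $x$, at the expense of the copy matched to it.
\item $\op{Match}(p,r,s)$ joins $p$ and $r$. Each of them uses a free copy if it has one, and otherwise dissolves a tight match and uses that copy. The copy of $p$ gets $y_p$, and the copy of $r$ gets $W(p,r)-y_p$. Each abandoned partner $h$ performs $\op{Lower}(h,[y_h]_s)$, unless it was already searching with a step larger than $s$.
\item $\op{Raise}(g)$ does nothing unless $g$ is full. In that case, a lowest copy of $g$ takes one unit from the copy matched to it, provided that the latter has a positive aspiration.
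\end{itemize}

An ordered pair $(p,r)$ from opposite classes has at most one of the following \textbf{ranks}. Its \textbf{move} starts with $\op{Trim}(p)$ and $\op{Trim}(r)$ and continues as listed.

\begin{enumerate}[label=\arabic*.,start=0]
\item \emph{$p$ is bidding, with step $s$.} With probability $\rho$, perform a \textbf{doubling}, $\op{Lower}(p,[y_p]_{2s})$. Otherwise, perform $\op{Consult}(r,p)$ if $r$ is not a partner of $p$, and then:
\begin{enumerate}[label=\roman*.]
\item if $S(p,r)\geq s$, a \textbf{bid}, $\op{Match}(p,r,s)$;
\item if not, a \textbf{concession}, $\op{Lower}(p,\max\{y_p-2s,0\})$.
\end{enumerate}
\item \emph{$p$ is waiting.} Perform a \textbf{wake-up}, $\op{Lower}(p,[y_p]_2)$.
\item \emph{$p$ is not searching and $S(p,r)\geq K$.}
\begin{enumerate}[label=\roman*.]
\item If $S(p,r)>K$, perform a \textbf{switch}: $\op{Consult}(r,p)$, then $\op{Consult}(p,r)$, and then $\op{Match}(p,r,1)$ if $S(p,r)$ is still positive.
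\item If $S(p,r)=K$, perform a \textbf{joint raise}: $\op{Raise}(p)$ and $\op{Raise}(r)$.
\end{enumerate}
\item \emph{$p$ is not searching and $0<S(p,r)<K$.} Perform a \textbf{single raise}: $\op{Raise}(p)$ or $\op{Raise}(r)$, chosen by a fair coin.
\end{enumerate}

Unless the level of $p$ reaches zero, a concession preserves its step, while a doubling or a wake-up doubles it. The latter two moves lower the level by at most three times the old step.

The \textbf{Priority Transfers algorithm} repeatedly finds the smallest rank present, draws a pair from the meeting distribution conditioned on that rank, and performs its move. It stops when no pair has a rank. The state is then settled and has no positive surplus, so it is a copies-core solution once every node has been trimmed.

\begin{proposition}\label{prop:basic}
The moves are well defined, preserve feasibility, and keep all aspirations integers in $[0,2^L)$. Moreover:
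\begin{enumerate}[label=\alph*.]
\item $\op{Consult}(g,f)$ does not lower $y_g$ and changes no other level.
\item $\op{Match}(p,r,s)$ leaves $y_p$ unchanged. It raises $y_r$ by an amount in $[0,S(p,r)]$, which is zero if $r$ keeps a free copy. It lowers the level of an abandoned node by less than $2s$, and changes no other level.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g$ be full. A copy of a partner $h$ that is lowered by $\op{Consult}(g,f)$ ends at $W(g,h)-x\geq y_h$, and the new level of $g$ is $\max\{y_g,x\}$. This proves a. If $S(g,f)>0$ afterwards, then $x<W(g,f)-y_f$. Hence $x=W(g,h)-y_h$ for a partner $h$. This value is at least the old level of $g$, so the match with $h$ is now tight.

A bidding node has a free copy. In a switch, the second consultation changes no level other than $y_p$, so a tight match of $r$ stays tight. Therefore both nodes have a free copy or a tight match whenever $\op{Match}$ is called. By trimming or tightness, the copies they use have aspirations $y_p$ and $y_r$. The first keeps its aspiration and the second gains $S(p,r)$, which gives b. Finally, every match divides its weight into nonnegative integers, and the aspiration of a free copy never rises.
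\end{proof}

\begin{thm}\label{thm:priority}
Under Assumptions \ref{as:B} and \ref{as:grid}, from any feasible state, the Priority Transfers algorithm stops within $T$ moves with probability at least $1/2$.
\end{thm}

\begin{proof}
The \textbf{scaling phase} is the part of the run before the first settled state in which all surpluses are below $K$. It contains no move of rank 3. The three subsections below show that it ends within $T_1=1.2\cdot10^5n^{21}L^6$ moves with probability at least $0.7$ (Proposition~\ref{prop:scaling}), and that the algorithm then stops within $T_2=6300\,n^{22}L^2$ further moves with probability at least $0.9$ (Proposition~\ref{prop:finish}). Since $n\geq2$, we have $T_1+T_2\leq T$.
\end{proof}

\subsection*{I. Raises remove small surpluses}

Raises do not change the matching, and they keep a settled state settled.

\begin{proposition}\label{prop:near}
Consider a settled state with aspirations $a$ and all surpluses at most $K$. There is a copies-core solution with the same matching and integer aspirations $a^*$ that differ from $a$ by at most $nK$ on every matched copy.
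\end{proposition}

\begin{proof}
We look for numbers $y^*_g\geq0$ such that $y^*_g\leq0$ if $g$ has a free copy, $y^*_u+y^*_v\leq W(u,v)$ for partners, and $y^*_u+y^*_v\geq W(u,v)$ for all other pairs. Put $z_v=y_v$ on $V$, $z_u=-y_u$ on $U$, and $z_0=0$ for an extra vertex $0$. Define $z^*$ from $y^*$ in the same way. Each requirement then reads $z^*_j\geq z^*_i+c$, where $c$ is a multiple of $\Delta$. Represent it by an arc from $i$ to $j$ of length $c+z_i-z_j$.

Only arcs of pairs outside $M$ can have positive length, and their length is at most $K$. So every simple path or cycle has length at most $nK<\Delta$. The length of a cycle is a multiple of $\Delta$, and hence is at most zero. Let $\delta_j\in[0,nK]$ be the largest length of a path ending at $j$, where the empty path is allowed. For every arc, $\delta_j\geq\delta_i+c+z_i-z_j$. Thus $z^*_j=z_j+\delta_j-\delta_0$ is an integer solution with $z^*_0=0$, and $|y^*_g-y_g|\leq nK$ for all $g$.

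In a match between $u$ and $v$, the aspiration of $u$ lies in $[y_u,W(u,v)-y_v]$. Move it to the nearest point of $[y^*_u,W(u,v)-y^*_v]$, which is at distance at most $nK$, and give the remainder to $v$. Give $0$ to the free copies. Every copy of every node $g$ now has aspiration at least $y^*_g$, so no surplus is positive.
\end{proof}

We use the following observation twice. Compare a settled state with a feasible target state that has the same matching, levels $y'$, and zero on its free copies. The target need not be integral.

\begin{itemize}
\item[($*$)] If $\op{Raise}(g)$ does nothing, then $y'_g\leq y_g$. Otherwise, the target aspiration of the raised copy minus its aspiration before the raise is at least $y'_g-y_g$.
\end{itemize}

Indeed, in the first case either $g$ has a free copy, so that $y'_g=0$, or a lowest copy of $g$ already holds the entire weight of its match. In the second case, the copy has aspiration $y_g$ and target at least $y'_g$.

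\begin{proposition}\label{prop:joint}
A sequence of joint raises that starts in a settled state with all surpluses at most $K$ has at most $n^4/2$ terms.
\end{proposition}

\begin{proof}
Take $a^*$ from Proposition~\ref{prop:near}, and use the target $a'=a+\frac2K(a^*-a)$ on the matched copies. The level of a full node is a concave function of its aspirations, and all other levels are zero. So every surplus of the target is at most $K-2$.

Let $D$ be the sum, over the matched copies in $U$, of the squared difference between the current and target aspirations. Initially, $D\leq m(2n)^2\leq n^4$. At a joint raise by $u$ and $v$, the numbers $\delta_g=y'_g-y_g$ satisfy $\delta_u+\delta_v\geq2$. Since $u$ and $v$ are not partners, neither raise affects the copies of the other node. By ($*$), $\op{Raise}(g)$ either adds at most $1-2\delta_g$ to $D$, or does nothing and has $\delta_g\leq0$. Hence at least one raise takes effect, and $D$ falls by at least $2$.
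\end{proof}

\begin{proposition}\label{prop:finish}
From a settled state with all surpluses below $K$, the algorithm stops within $T_2=7n^{10}K^2$ moves with probability at least $0.9$.
\end{proposition}

\begin{proof}
We first show that no switch occurs. Call a settled state with all surpluses below $K$ a base. After a single raise, the state is the base with at most one unit shifted within one match. By symmetry, suppose that the unit went from the $U$ end, $u$, to the $V$ end.

In any such state, only $u$ can have a lower level than in the base, and only by one. So all surpluses are at most $K$. A surplus equal to $K$ must belong to a pair $(u,v)$, and the level of $u$ must have fallen. Then $u$ is full, and the shifted copy is its only lowest copy. In the joint raise, $\op{Raise}(u)$ takes the unit back, while $\op{Raise}(v)$ shifts at most one unit from the $U$ end to the $V$ end of another match. The new state therefore has the same form. By Proposition~\ref{prop:joint}, a base is reached again after at most $n^4/2$ joint raises, and the argument repeats.

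Now fix the target $a^*$ given by Proposition~\ref{prop:near} for the starting state. Let $D$ be the sum, over the matched copies in $U$, of the absolute difference between the current and target aspirations. Its initial value is $D_0\leq mnK\leq n^3K/4$, and the algorithm has stopped if $D=0$.

If $S(u,v)>0$, one of $u$ and $v$ has a level at least one below its level in $a^*$. By ($*$), its raise lowers $D$ by one. The other raise adds at most one to $D$. Hence joint raises do not increase $D$, and along the single raises $D$ is bounded above by a simple symmetric random walk started at $D_0$. By the reflection principle, this walk avoids zero for $t$ steps with probability at most $D_0/\sqrt t$. With probability at least $0.9$, the number of moves is thus at most $100D_0^2(1+n^4/2)\leq7n^{10}K^2$.
\end{proof}

\subsection*{II. Large surpluses shrink unless a failure occurs}

From its first settled state on, divide the scaling phase into \textbf{rounds}. A round starts with a move of rank 2 and ends at the next settled state.

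A joint raise is a round by itself. After a switch, only the abandoned nodes can be searching. There is at most one in each class. If it is searching, it was full before the switch, so it has exactly one free copy, and it is waiting. The rest of the round consists of at most two \textbf{chains}. A chain starts with a wake-up and continues as long as some node is bidding.

A bid fills the only free copy of the bidding node. It either ends the chain or makes an abandoned node of the same class the new bidding node, with the same step and one free copy. So only one node is bidding at a time. If the bidding nodes of a chain are in $U$, then by Proposition~\ref{prop:basic}:
\begin{itemize}
\item levels in $U$ do not rise during the chain;
\item aspirations of matched copies in $V$ do not fall;
\item a searching node in $V$ has been waiting since the switch, and its level is no higher than at the start of the round.
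\end{itemize}
The same holds with the classes exchanged.

Group the rounds into \textbf{epochs} of $R$ rounds. For $j=1,\dots,L$, let $\sigma_j=2^{L+1-j}$, and put $H=n^4L$. A move within a round is a \textbf{trial} for a pair $e$ in two cases:
\begin{enumerate}[label=\roman*.]
\item An endpoint of $e$ is the bidding node. The trial is a \textbf{hit} if the receiver is the other endpoint and the move is not a doubling.
\item The move has rank 2 and $S(e)>K$ before it. The trial is a \textbf{hit} if the pair drawn is $e$, in either order.
\end{enumerate}
We distinguish two kinds of \textbf{failure}:
\begin{enumerate}[label=F\arabic*.]
\item Some pair has $H$ consecutive trials without a hit.
\item In some epoch $j$, a node with step $\sigma_j$ performs a doubling.
\end{enumerate}
Chains start with step $2$. So before the first failure, all steps in epoch $j$ are at most $\sigma_j$.

\begin{proposition}\label{prop:surplus}
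Before the first failure, every surplus in epoch $j$ is at most $70R\sigma_j$, and fewer than $R$ rounds are started in epoch $L$.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_j\geq2$ and fix a pair $e$.
\begin{enumerate}[label=\arabic*.]
\item Only tight matches are dissolved. Hence $\max\{S(e),0\}$ rises only when the level of an endpoint falls, and by no more than that fall. Each fall is at most $2\sigma$.

\item Consider consecutive moves in the epoch with no hit for $e$. They include fewer than $H$ trials for $e$, so fewer than $H$ falls come from concessions or doublings of its endpoints. At most $2R$ falls occur in the first moves of rounds. Any other fall is a wake-up or an abandonment in a bid. It either ends a chain, which happens at most $2R$ times, or makes the next move a trial for $e$, which happens at most $H$ times. There are thus at most $2H+4R\leq6R$ falls, and $\max\{S(e),0\}$ rises by at most $12R\sigma$.

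\item Just after a hit of the first kind, $e$ is matched or $S(e)<3\sigma$. Just after a hit of the second kind, $S(e)\leq0$. By point 2, a pair that has been hit has surplus at most $13R\sigma$ for the rest of the epoch.

\item A pair that is not hit in a complete epoch has surplus at most $K$ at the start of some round, because $R\geq H$. It ends the epoch with surplus at most $K+12R\sigma\leq27R\sigma$.

\item By points 3 and 4, epoch $j>1$ starts with all surpluses at most $27R\sigma_{j-1}=54R\sigma_j$. This bound also holds for $j=1$, since the weights are below $\sigma_1$. Points 2 and 3 now give the first claim.

\item In epoch $L$, a pair that has been hit keeps its surplus at most $26R<K$. So every round that starts with a surplus above $K$ begins with a trial for a pair not yet hit in this epoch. There are at most $mH$ such rounds. Every switch is the first hit of its pair in this epoch, so there are at most $m$ switches.

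\item The other rounds of epoch $L$ are joint raises in states with all surpluses at most $K$. The switches cut the epoch into at most $m+1$ sequences of joint raises. By Proposition~\ref{prop:joint}, each sequence contains at most $n^4/2$ of these rounds. The total is at most $mH+(m+1)n^4/2\leq R/2$. \qedhere
\end{enumerate}
\end{proof}

\subsection*{III. Failures are unlikely}

\begin{proposition}\label{prop:chain}
In each chain of epoch $j$, at most $140\,n^3R$ moves are started by a node with step $\sigma_j$ while no failure has yet occurred.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_j$ and $\Gamma=70R\sigma$. Let $M^0$ and $y^0$ be the pairs of partners and the levels at the start of the round, and put $d=y-y^0$. We first show that, in this round and before the first failure,
\begin{equation}\label{eq:range}
-(n-1)\Gamma\leq d_g\leq(n+1)\Gamma\quad\text{for all }g\in G.
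\end{equation}
\begin{enumerate}[label=\arabic*.]
\item For the lower bound, consider the state just after a move that lowers $y_g$. By symmetry, let $g\in U$. Then $g$ has a free copy, and every searching node $v\in V$ has $d_v\leq0$. We may assume that $y^0_g>0$, so that $g$ was full in $M^0$.

Direct the pairs of $M^0\setminus M$ from $U$ to $V$, and those of $M\setminus M^0$ from $V$ to $U$. More arcs leave $g$ than enter it. Hence a simple path leads from $g$ to a node $g'$ with more entering than leaving arcs.

\item By Proposition~\ref{prop:surplus}, an arc from $u$ to $v$ satisfies
\[y^0_u+y^0_v\leq W(u,v)\leq y_u+y_v+\Gamma,\]
and an arc from $v$ to $u$ satisfies
\[y_u+y_v\leq W(u,v)\leq y^0_u+y^0_v+\Gamma.\]
Let $\phi=-d$ on $U$ and $\phi=d$ on $V$. Then $\phi$ falls by at most $\Gamma$ along each arc, so $-d_g\leq\phi(g')+(n-1)\Gamma$.

If $g'\in U$, it had a free copy in $M^0$, so $y^0_{g'}=0$. If $g'\in V$, it has a free copy now, so it has level zero or is searching. In all cases $\phi(g')\leq0$, which proves the lower bound.

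\item In this round, $y_g$ can rise only in $\op{Consult}(g,f)$ or in $\op{Match}(f,g,s)$. Look at the moment just after such a consultation or just before such a match. If $g$ is full, then $y_g+y_h\leq W(g,h)$ for $B(g)+1$ nodes $h$, namely $f$ and the partners of $g$. One of them was not a partner of $g$ in $M^0$, and for that one $d_g+d_h\leq\Gamma$. The lower bound gives $d_g\leq n\Gamma$. If $g$ is not full, it has level zero or is waiting, so $d_g\leq0$. A match adds at most $\Gamma$ to $y_g$, which proves \eqref{eq:range}.

\item Let the bidding nodes be in $U$. Apart from the last one, each move that we count is a concession or a bid after which the chain continues. Such a concession lowers a level in $U$ by $2\sigma$. These levels do not rise, so by \eqref{eq:range} there are at most $n^2\Gamma/\sigma$ such concessions.

Such a bid takes a matched copy of some $v\in V$ whose aspiration equals $y_v$ and raises it by at least $\sigma$. These aspirations do not fall, so by \eqref{eq:range} each of the at most $m$ copies receives at most $2n\Gamma/\sigma+1$ such bids. The total is at most
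\[\frac{n^2\Gamma}{\sigma}+m\Big(\frac{2n\Gamma}{\sigma}+1\Big)+1\leq\frac{2n^3\Gamma}{\sigma}=140\,n^3R.\qedhere\]
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:scaling}
From any feasible state, the scaling phase ends within $T_1=40L^2R/\rho$ moves with probability at least $0.7$.
\end{proposition}

\begin{proof}
Stop the run at the first failure or at the end of the scaling phase. By Proposition~\ref{prop:surplus}, the stopped run has at most $LR$ rounds. We bound the probabilities of three events.
\begin{enumerate}[label=\arabic*.]
\item \emph{The stopped run has more than $T_1$ moves.} Give each free copy of a searching node with step $s$ the value $L-\log_2s\in[1,L]$, and let $\Theta$ be the total value. Initially $\Theta\leq2mL$, and the first move of a round adds at most $2L$.

The following statements hold in every state, including those before the first settled state. A doubling or a wake-up lowers $\Theta$ by at least one. A concession does not increase $\Theta$. Neither does a bid with step $s$: it removes a counted copy with step $s$, creates at most one, with step at least $s$, and reduces the step of no other counted copy.

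So there are at most $2mL+2L^2R\leq3L^2R$ doublings and wake-ups. Each move of rank 0 or 1 is one of these with conditional probability at least $\rho$. The expected number of moves is therefore at most $3L^2R/\rho+LR\leq T_1/10$. By Markov's inequality, the event has probability at most $0.1$.

\item \emph{The run stops by F1 within $T_1$ moves.} Whether a move is a trial for a given pair is determined by the state before it. Each trial is a hit with conditional probability at least $\min\{(1-\rho)/n,\,1/n^2\}=1/n^2$. Put $x=n^2L\geq80$. A union bound over the pairs and the first of the $H$ trials gives
\[mT_1(1-n^{-2})^H\leq3\cdot10^4x^{12}e^{-x}<0.1.\]

\item \emph{The run stops by F2.} There are at most $2LR$ chains. By Proposition~\ref{prop:chain}, the probability is at most $2LR\cdot140\,n^3R\cdot\rho<0.1$.
\end{enumerate}
Outside these events, the scaling phase ends within $T_1$ moves.
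\end{proof}

\section{SCALED PROPOSALS ALGORITHM}

The Priority Transfers algorithm needs global information only to find the smallest rank. The Scaled Proposals algorithm replaces this search by inertia. Starting from any feasible state, it repeats the following stage.

\begin{enumerate}[label=\arabic*.]
\item A proposer $p$ and a receiver $r$ are drawn from the meeting distribution.
\item Both nodes perform $\op{Trim}$, and $r$ reports its level to $p$.
\item The proposer determines the rank of $(p,r)$ from its own state, $y_r$, and $W(p,r)$.
\begin{enumerate}[label=\roman*.]
\item If the pair has rank $k$, its move is performed with probability $\eta^k$.
\item If the pair has no rank, nothing else happens.
\end{enumerate}
\end{enumerate}

A stage involves only $p$, $r$, and their current partners. The rule does not depend on the time or on the class of a node, and only the matches and aspirations pass from one stage to the next.

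\section{SCALED PROPOSALS ALGORITHM ANALYSIS}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:B} and \ref{as:grid}, from any feasible state, the Scaled Proposals algorithm reaches a copies-core solution, and hence a core allocation, in an expected number of stages at most
\[\eta^{-4}+n^2=O(n^{96}L^{24}).\]
With the choice \eqref{eq:L}, this bound is polynomial in $n$ and $\log(A/\Delta)$. The absorbing states are exactly the copies-core solutions.
\end{thm}

\begin{proof}
The three subsections below compare the dynamics with the Priority Transfers algorithm, convert moves into stages, and identify the absorbing states.
\end{proof}

\subsection*{I. The dynamics usually respect the priorities}

A stage without a move only trims two nodes. Trimming does not change the matching, the levels, or the aspirations of matched copies. These three data determine the ranks, and they also determine how each move changes them. We may therefore ignore such stages when comparing the two algorithms.

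Let $k$ be the smallest rank present. A stage performs a move of rank $k$ with probability at least $\eta^k/n^2$, and a move of larger rank with probability at most $\eta^{k+1}$. So the next move has a rank other than $k$ with probability at most $n^2\eta$. Conditioned on having rank $k$, it has the same distribution as in the Priority Transfers algorithm.

The two algorithms can thus be coupled to agree for $T$ moves, or until both stop, with probability at least $1-Tn^2\eta=3/4$. By Theorem~\ref{thm:priority}, with probability at least $1/4$ the dynamics reach a state in which no pair has a rank within $T$ moves.

\subsection*{II. The expected number of stages is polynomial}

By Proposition~\ref{prop:basic}, the preceding estimate applies afresh in every state that the dynamics visit. The expected number of moves is hence at most $4T$. While some pair has a rank, each stage performs a move with probability at least $\eta^3/n^2$. So the expected number of stages until no pair has a rank is at most $4Tn^2\eta^{-3}=\eta^{-4}$.

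From then on only trimming occurs, and the state is a copies-core solution once every node has proposed. This takes at most $n^2$ further stages in expectation.

\subsection*{III. The absorbing states are the copies-core solutions}

In a copies-core solution no pair has a rank and trimming has no effect, so the state is absorbing. No other state is absorbing, since a copies-core solution is reached from it with probability one.

\section{ILLUSTRATION}

We compare the two dynamics on a task assignment problem with $N$ identical robots and $N$ identical tasks. That is, $|U|=|V|=N$, all $B$-values are $1$, and all weights equal $w>0$. Write $a_g$ for the single aspiration of $g$. If the initial aspirations are zero, Theorem~\ref{thm:main} with $A=\Delta=w$ and $n=2N$ gives a bound polynomial in $N$.

On this problem, the $B$-Matching Proposals algorithm of \cite{HS} acts as follows.
\begin{itemize}
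\item Each ordered pair $(p,r)$ is drawn with probability $1/(2N^2)$. Nothing happens if $p$ and $r$ are partners.
\item Otherwise, if $a_p+a_r<w$, they leave their partners and match, and $a_p$ becomes $w-a_r$.
\item Otherwise, $p$ lowers its aspiration by $\epsilon$ if it is free and $a_p>0$.
\end{itemize}

\begin{thm}\label{thm:lower}
On this problem, start the $B$-Matching Proposals algorithm from the empty matching, with any grid width $\epsilon$ dividing $w$ and any nonnegative aspirations on the grid. The probability that it reaches a copies-core solution within $t\geq1$ stages is at most $5t\,2^{-N/7}$. In particular, its expected convergence time is $\Omega(2^{N/7})$.
\end{thm}

\begin{proof}
Define the price of $v\in V$ as $a_v$, and the price of $u\in U$ as $w-a_u$. Partners have the same price, which we call the price of their match. A proposal between $u$ and $v$ succeeds exactly when the price of $v$ is below that of $u$, and the new match has the price of the receiver.

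Let $k$ be the number of free nodes in each class, and let $j_q$ be the number of matches whose price is not $q$. Put
\[\Phi_q=2k+j_q,\qquad\Phi=\min_q\Phi_q.\]
Initially $\Phi=2N$. In a copies-core solution all nodes are matched at one price, so $\Phi=0$.
\begin{enumerate}[label=\arabic*.]
\item Only successful proposals change $\Phi_q$. The change is $-2$ or $-1$ if both nodes were free. It is $-1$, $0$, or $1$ if exactly one was free, and it is negative only if the dissolved match had a price other than $q$. If both were matched, $k$ rises by one and two matches are replaced by one with one of their prices, so the change is $1$ or $2$.

\item Suppose that $\Phi=\Phi_q\leq N/7$, and write $j=j_q$. Then $c=N-k-j\geq6N/7$ matches have price $q$. Let $\ell$ count the free $U$ nodes with price above $q$ together with the free $V$ nodes with price below $q$.

\item A match at price $q$ and a match at another price contain two nodes between which a proposal succeeds in either direction. Also, a proposal from a node matched at price $q$ to one of the $\ell$ nodes succeeds and raises $j$. Hence at least $(2j+\ell)c$ ordered pairs increase $\Phi_q$.

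\item A successful proposal between two free nodes involves one of the $\ell$ nodes, which allows at most $2\ell k$ ordered pairs. There are $4kj$ ordered pairs of a free node and a node matched at a price other than $q$. Hence at most $2k(2j+\ell)$ ordered pairs decrease $\Phi_q$.

\item Since $2k\leq c/6$, the probabilities $P_+$ of an increase and $P_-$ of a decrease satisfy $P_-\leq P_+/6$. With primes denoting values after the stage, and conditioning on the current state,
\[\mathbb E\big[2^{-\Phi'_q}\big]\leq2^{-\Phi}\big(1-P_+/2+3P_-\big)\leq2^{-\Phi}.\]
For any other price $\tilde q$, we have $\Phi'_{\tilde q}\geq c-2$. Therefore
\begin{equation}\label{eq:drift}
\mathbb E\big[2^{-\Phi'}\big]\leq2^{-\Phi}+4\cdot2^{-N/7}.
\end{equation}
\end{enumerate}
If $\Phi>N/7$, then \eqref{eq:drift} holds as well, because $\Phi'\geq\Phi-2$. So after $t$ stages,
\[\Pr(\Phi=0)\leq\mathbb E\big[2^{-\Phi}\big]\leq2^{-2N}+4t\,2^{-N/7}\leq5t\,2^{-N/7}.\]
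Copies-core solutions are absorbing, so this bounds the probability of reaching one by stage $t$. For large $N$, taking $t=\lfloor2^{N/7}/10\rfloor$ gives the bound on the expectation.
\end{proof}

\section{CONCLUSION}

We showed that nodes that store only matches and aspirations can reach an exact core solution of a bipartite $B$-matching problem through random meetings, from any feasible state, in expected time polynomial in the input length. The nodes need bounds on the problem size, a polynomially finer grid, and communication with their current partners. The $B$-Matching Proposals dynamics admit no such bound, even for identical robots and tasks. We did not optimize the exponents, and we leave open whether a rule with the same state can achieve a polynomial of small degree.

\end{document}
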